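\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\nabla}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{One Gradient In, One Gradient Out:\\
A Short Proof that Asynchrony Begets Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mitliagkas, Zhang, Hadjis and R\'e showed that stochastic gradient
descent (SGD) on $M$ asynchronous workers with exponential work times
follows, in expectation, a momentum iteration with parameter $1-1/M$.
The existing argument finds the distribution of the delays, expands the
expected step as a series over past iterates, and rearranges the series.
We give a proof with none of these steps. The workers hold $M$
gradients. Each write removes one of them, chosen uniformly, and adds a
fresh one. The expectation of this exchange is the theorem. The proof
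needs no convexity, holds from the first step, and does not treat the
delays of the queue as independent, which they are not. We also give
short proofs of the companion results for geometric staleness and for
explicit momentum, and show that a server that waits for $K$ workers has
implicit momentum $1-K/M$.
\end{abstract}

\section{Introduction}

In asynchronous SGD, several workers update a shared model without
waiting for each other \cite{hogwild,dean}. No worker is ever idle, but
a gradient may be out of date by the time it is applied.

Mitliagkas et al.\ \cite{mzhr} gave an exact description of this effect.
With $M$ workers and independent exponential work times, the expected
step is that of Polyak's momentum method \cite{polyak} with parameter
$1-1/M$. This is Theorem~5 of their paper. They derive it from a
Poisson-process calculation of the delay distribution, a formula for
general independent delays (their Theorem~2), and its specialization to
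geometric delays (their Theorem~3).

Parts of this chain have shorter versions. Under a uniform scheduler,
geometric delays can be obtained by counting Bernoulli trials
\cite{backstrom}. For independent geometric delays, one can split off
the first term of the series and shift the rest. This is done in the
proof of \cite[Theorem~6]{mzhr} and, conditionally on the history, by
An, Lu and Ying \cite{an}. Together these give the simplest earlier
proof that we know. It still passes through the delay distribution and a
sum over the whole history. It also needs a further argument, because
the delays of a real queue are dependent, as pointed out in
\cite{backstrom}; see also \cite{dutta}.

We look instead at the sum of the gradients that the workers currently
hold. The ingredients are familiar. Sums of pending gradients appear in
convergence proofs as the gap between real and virtual iterates
\cite{mishchenko,koloskova,leconte}. Updating a sum when one random entry
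of a table is refreshed is the bookkeeping of SAG and SAGA
\cite{sag,saga}. The race between exponential clocks is classical, and
Dutta et al.\ \cite{dutta} show that under exponential work times a
gradient is fresh with probability $1/M$. What we have not seen before
is that the race and the bookkeeping already prove the momentum theorem.
Our contributions are as follows.

\begin{itemize}
\item We prove the $1-1/M$ theorem from a single pathwise identity,
without computing any delay distribution.
\item We prove the version for independent geometric delays, for every
value of the parameter, without a series.
\item We show that the same arguments cover explicit momentum and
partial synchronization.
\end{itemize}

\section{Preliminaries}
\label{sec:model}

We use the setting and notation of \cite{mzhr}. The objective is
\[
  f(w)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad w\in\mathbb{R}^d,
\]
where each term is differentiable and need not be convex. The sample
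indices $i_0,i_1,\ldots$ are independent and uniform on
$\{1,\ldots,n\}$. This standard condition is implicit in \cite{mzhr} and
is stated in its companion paper \cite{omnivore}. The step size $\alpha$
is constant, and step $t$ is
\[
  \Delta_t=w_{t+1}-w_t .
\]

\subsubsection{Momentum}
Polyak's method repeats a fraction $\mu_L$ of the previous step:
\[
  \Delta_t=\mu_L\Delta_{t-1}-\alpha\grad f(w_t;z_{i_t}).
\]
The coefficient $\mu_L$, chosen by the user, is the \emph{explicit}
momentum. A coefficient of the same kind that arises from asynchrony
alone is \emph{implicit}, and is written $\mu_S$.

\subsubsection{Asynchrony}
Write number $t\ge0$ uses a gradient evaluated at an earlier model:
\begin{equation}
\label{eq:asgd}
  \Delta_t=-\alpha\grad f(v_t;z_{i_t}),\qquad v_t=w_{t-\tau_t}.
\end{equation}
We call $v_t$ the \emph{read} and $\tau_t\ge0$ the \emph{staleness} or
delay. The initial data $(w_s)_{s\le0}$ are arbitrary and independent of
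the remaining randomness. So that the statements make sense, we take the
sampled gradients in \eqref{eq:asgd}, and $\Delta_{-1}$, to be
integrable. This is automatic if all $w_s$ with $s\le0$ equal one fixed
point, since each iterate then has finitely many possible values.

\section{Replacement begets momentum}
\label{sec:main}

We first restate the goal in terms of reads, and then give the two forms
of the momentum theorem. Complete proofs are in the Appendix.

\begin{assumption}[Independent sampling]
\label{ass:samples}
As in (A1) of \cite{mzhr}, the sequence $(i_t)_t$ is independent of the
sequence $(\tau_t)_t$.
\end{assumption}

The read $v_t$ is a function of the initial data, the delays and
$i_0,\ldots,i_{t-1}$. It is therefore independent of $i_t$, and
averaging \eqref{eq:asgd} gives
\begin{equation}
\label{eq:step}
  \E\Delta_t=-\alpha\,\E\grad f(v_t).
\end{equation}
To obtain implicit momentum $\mu_S$, it is now enough to show
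\begin{equation}
\label{eq:read}
  \E\grad f(v_t)=\mu_S\,\E\grad f(v_{t-1})+(1-\mu_S)\,\E\grad f(w_t)
\end{equation}
and multiply by $-\alpha$.

\begin{theorem}[Geometric staleness; Theorem~3 of \cite{mzhr}]
\label{thm:geom}
Let Assumption~\ref{ass:samples} hold, and let the delays be independent
with $\Pr(\tau_t=l)=(1-\mu_S)\mu_S^l$ for $l\ge0$, where $0\le\mu_S<1$.
Then for every $t\ge1$,
\[
  \E\Delta_t=\mu_S\,\E\Delta_{t-1}-(1-\mu_S)\alpha\,\E\grad f(w_t).
\]
\end{theorem}

The reason is that a read is either fresh or distributed like the read
before it.

\subsection{Queuing Model}

In the main result, the delays are produced by $M$ workers. All of them
begin by reading $w_0$. When a worker finishes its gradient, it writes
its update, reads the resulting model, and starts on a new gradient.

\begin{assumption}[Exponential work times]
\label{ass:work}
As in (A2) and (A3) of \cite{mzhr}, the durations of the workers'
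successive gradient computations are independent
$\mathrm{Exp}(\lambda)$ variables.
\end{assumption}

The iterates depend on the work times only through the delays. Under
Assumption~\ref{ass:samples}, their law is thus unchanged if we draw the
samples independently of all the work times, and we do so.

\begin{theorem}[Main theorem; Theorem~5 of \cite{mzhr}]
\label{thm:queue}
Let Assumptions~\ref{ass:samples} and~\ref{ass:work} hold with $M\ge1$
workers. Then for every $t\ge1$,
\[
  \E\Delta_t=\Big(1-\frac1M\Big)\E\Delta_{t-1}
  -\frac{\alpha}{M}\,\E\grad f(w_t).
\]
\end{theorem}

The proof does not use Theorem~\ref{thm:geom}. It also explains the
constant: $1-1/M$ is the fraction of the workers' gradients that survive
a write.

\section{The cost of tracking staleness}
\label{sec:compare}

The earlier route to Theorem~\ref{thm:queue}, in its shortest form, has
four steps.
\begin{enumerate}
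\item Use memorylessness to describe the order of writes.
\item Compute the probabilities $q_l=\Pr(\tau_t=l)$.
\item Justify $\E\grad f(v_t)=\sum_l q_l\,\E\grad f(w_{t-l})$.
\item Recognize the tail of this series as a multiple of the series for
time $t-1$.
\end{enumerate}
Our proof keeps the first step. It replaces the other three by the
identity \eqref{eq:balance}, which holds for every order of writes.

Steps 2 and 3 involve more than it may seem. In the queue $\tau_t\le t$,
so the geometric law is truncated. The delays are also dependent. For
$M\ge2$ and $t\ge2$, the events $\tau_{t-1}=0$ and $\tau_t=1$ each have
positive probability. They cannot occur together, because iterate number
$t-1$ is read only once.

This dependence cannot be ignored, since geometric marginals alone do
not give momentum. Take $n=d=1$, $f(w)=w^2/2$, $\alpha=1$, and $w_s=1$
for $s\le0$. Let all delays equal a single geometric variable $\tau$,
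with $0<\mu_S<1$. Then $w_1=0$ and
\[
  v_1=\mathbf 1_{\{\tau\ge1\}},\qquad
  w_2=-v_1,\qquad
  v_2=\mathbf 1_{\{\tau\ge2\}}.
\]
At $t=2$ the left side of \eqref{eq:read} is $\mu_S^2$, while the right
side is $\mu_S^2-\mu_S(1-\mu_S)$.

To complete the earlier route for the queue, one would check that each
event $\{\tau_t=l\}$ is independent of the particular iterate $w_{t-l}$,
and account for the truncation. Neither task arises in our proof.

We also have no use for the formula for general independent delays,
\cite[Theorem~2]{mzhr}, but record it for completeness. In that model
the expansion in step~3 is immediate, and it converges absolutely
because $\E\|\grad f(v_t)\|<\infty$. Subtracting the expansions at $t$
and $t-1$, as in \cite{mzhr}, and using \eqref{eq:step} gives
\begin{align*}
  \E\Delta_t={}&\E\Delta_{t-1}-\alpha q_0\,\E\grad f(w_t)\\
  &+\alpha\sum_{l\ge0}(q_l-q_{l+1})\,\E\grad f(w_{t-l-1}).
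\end{align*}

\section{Changing the update rule}
\label{sec:ext}

Both proofs of \eqref{eq:read} use only one property of the update rule:
$w_{t+1}$ is determined by the initial data and by the delays and
samples up to time $t$. Explicit momentum therefore needs no new
probabilistic argument.

\begin{theorem}[Explicit momentum; Theorem~6 of \cite{mzhr}]
\label{thm:explicit}
For any real $\mu_L$, replace the update in \eqref{eq:asgd} by
\[
  \Delta_t=\mu_L\Delta_{t-1}-\alpha\grad f(v_t;z_{i_t}).
\]
Assume the hypotheses of Theorem~\ref{thm:geom}, or those of
Theorem~\ref{thm:queue} with $\mu_S=1-1/M$. Then for every $t\ge1$,
\begin{align*}
  \E\Delta_t={}&(\mu_L+\mu_S)\,\E\Delta_{t-1}
  -\mu_L\mu_S\,\E\Delta_{t-2}\\
  &-(1-\mu_S)\alpha\,\E\grad f(w_t).
\end{align*}
\end{theorem}

We can also exchange several gradients at once. In $K$-async SGD
\cite{dutta}, the server waits until $K$ of the $M$ workers have
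finished, and steps by $-\alpha$ times the average of their gradients.
These $K$ workers then read the new model and restart. The others
continue undisturbed.

\begin{theorem}[Partial synchronization]
\label{thm:kasync}
Run $K$-async SGD with $1\le K\le M$ from a fixed $w_0$, under
Assumption~\ref{ass:work}. Let the gradients use independent uniform
samples, independent of the work times. Then for every $t\ge1$,
\[
  \E\Delta_t=\Big(1-\frac KM\Big)\E\Delta_{t-1}
  -\frac{K\alpha}{M}\,\E\grad f(w_t).
\]
\end{theorem}

Implicit momentum thus falls linearly in $K$, from $1-1/M$ under full
asynchrony to zero under full synchrony.

\section{Discussion and Future Work}

Implicit momentum measures how slowly the workers' copies of the model
are replaced. One can find it without knowing the age of any copy. The
proofs of \eqref{eq:read} apply equally to an indicator function in
place of $\grad f$, so in both models they give an identity of
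distributions:
\[
  \mathrm{Law}(v_t)=\mu_S\,\mathrm{Law}(v_{t-1})
  +(1-\mu_S)\,\mathrm{Law}(w_t).
\]
The identity \eqref{eq:balance} holds for every schedule, which suggests
two questions that we leave open.
\begin{itemize}
\item \textbf{Unequal speeds.} Faster workers write more often, so the
expected step is a weighted average of the held gradients. What takes
the place of a single momentum parameter?
\item \textbf{Other work times.} Without memorylessness, the next writer
depends on how long each worker has been busy. How large is the
resulting error in \eqref{eq:read}?
\end{itemize}

\appendix[Proofs]

\subsection{Proof of Theorem~\ref{thm:geom}}
\begin{proof}
The delay $\tau_t$ is independent of $(w_s)_{s\le t}$. With probability
$1-\mu_S$ it is zero, and then $v_t=w_t$. Given that it is positive,
$\tau_t-1$ is again geometric and independent of the history, just as
$\tau_{t-1}$ is geometric and independent of $(w_s)_{s\le t-1}$. In this
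case $v_t=w_{(t-1)-(\tau_t-1)}$ therefore has the law of $v_{t-1}$.
Averaging over the two cases gives \eqref{eq:read}, and \eqref{eq:step}
turns it into the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:queue}}
\begin{proof}
Let $J_t$ be the worker that performs write $t$. By memorylessness,
every write restarts a race among $M$ independent
$\mathrm{Exp}(\lambda)$ clocks, so the $J_t$ are independent and
uniform.\footnote{Here is this standard fact in full. For independent
$\mathrm{Exp}(\lambda)$ clocks $X_1,\ldots,X_M$ and $y_k\ge0$, the
probability that $X_k-X_j>y_k$ for all $k\ne j$ is
\[
  \int_0^\infty\!\lambda e^{-\lambda x}
  \prod_{k\ne j}e^{-\lambda(x+y_k)}\,dx
  =\frac1M\prod_{k\ne j}e^{-\lambda y_k}.
\]
So the winner is uniform and, given the winner, the other clocks have
independent $\mathrm{Exp}(\lambda)$ time left. The winner draws a new
clock, and induction applies.}

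Just before write $t$, let $r_t^j$ be the model held by worker $j$, so
that $v_t=r_t^{J_t}$. Put
\[
  S_t=\sum_{j=1}^M\grad f(r_t^j).
\]
The held models depend only on the initial data and on earlier writers
and samples, so $J_t$ is independent of them. Hence
\[
  \E S_t=M\,\E\grad f(v_t).
\]
(The same equality for $\|\grad f\|$ shows that each term of $S_t$ is
integrable.)

At write $t-1$, one worker gives up $v_{t-1}$ and reads $w_t$. The others
keep their models. Thus
\begin{equation}
\label{eq:balance}
  S_t=S_{t-1}-\grad f(v_{t-1})+\grad f(w_t).
\end{equation}
Taking expectations,
\[
  M\,\E\grad f(v_t)=(M-1)\,\E\grad f(v_{t-1})+\E\grad f(w_t).
\]
This is \eqref{eq:read} with $\mu_S=1-1/M$. Multiply by $-\alpha/M$ and
use \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}
\begin{proof}
The two derivations of \eqref{eq:read} above apply unchanged. In place
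of \eqref{eq:step} we have
$\E[\Delta_t-\mu_L\Delta_{t-1}]=-\alpha\,\E\grad f(v_t)$. Multiplying
\eqref{eq:read} by $-\alpha$ now gives
\begin{align*}
  \E[\Delta_t-\mu_L\Delta_{t-1}]
  ={}&\mu_S\,\E[\Delta_{t-1}-\mu_L\Delta_{t-2}]\\
  &-(1-\mu_S)\alpha\,\E\grad f(w_t),
\end{align*}
which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kasync}}
\begin{proof}
Define $r_t^j$ and $S_t$ as before. Each takes finitely many values.
Apply the race argument $K$ times, each time to the workers still
running. It shows that the set $A_t$ of workers in write $t$ is a uniform
$K$-subset, independent of the held models, and that all $M$ clocks are
again independent exponentials after the write. Put
\[
  G_t=\frac1K\sum_{j\in A_t}\grad f(r_t^j).
\]
Then $\E S_t=M\,\E G_t$, and averaging over the samples gives
$\E\Delta_t=-\alpha\,\E G_t$. At write $t-1$, the $K$ workers in
$A_{t-1}$ exchange their models for $w_t$, so
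\[
  S_t=S_{t-1}-K\,G_{t-1}+K\,\grad f(w_t).
\]
Take expectations and multiply by $-\alpha/M$.
\end{proof}

\end{document}
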